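# Tight Bounds for Label Extension into Shortest-Path Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *label extension problem*, some nodes of a graph carry labels from a metric space, and the remaining nodes must be labeled so as to minimize the largest label distance across an edge. Rabani, Schulman and Swamy showed that on trees one can achieve 16 times the Lipschitz lower bound $LB$. Their result holds for every label space that is the shortest-path metric of an unweighted graph, including edit distance. We determine how far this theorem can be improved, both in its constant and in its class of graphs.

On graphs of treewidth $w$, the worst ratio of the optimum to $LB$ is $\Theta(w)$. The lower bound holds already for *edit distance on binary strings* and planar graphs, where the corresponding ratio for Banach spaces is bounded. The matching upper bound holds for all shortest-path label spaces. Thus, for edit distance, a minor-closed class has bounded ratio exactly when it has bounded treewidth, and the worst ratio on $n$-node planar graphs is $\Theta(\sqrt n)$. On trees, the worst ratio over all shortest-path label spaces is exactly 8.

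For succinctly described label spaces with polynomial-time shortest paths, these ratios are also the thresholds of approximability unless $P=NP$: exactly 8 on trees, and $\Theta(w)$ for fixed treewidth $w$.

## 1 Introduction

**Problem definition and motivation.** An instance of label extension consists of a graph $G$, a metric space $(L,d)$ of labels, and a labeling $\varphi$ of a set $X$ of nodes. We must label the other nodes so that adjacent nodes receive nearby labels. When $G$ is a phylogeny and the labels are strings under edit distance, this is the bottleneck tree alignment problem of Ravi and Kececioglu [19].

If two prelabeled nodes are $t$ edges apart and their labels are at distance $D$, then some edge must cost at least $\lceil D/t\rceil$. Let $LB$ be the largest such bound. Rabani, Schulman and Swamy [18, Section 5] proved that on a tree there is always a solution of cost at most $16\cdot LB$. Their starting point was Matoušek's theorem on extending Lipschitz maps from subsets of trees into Banach spaces [17]. They observed that no linear structure is needed: it is enough that labels can be joined by shortest paths.

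For Banach spaces, Lee and Naor [14] extended Matoušek's theorem to planar graphs, and to every class that excludes a minor. One may therefore ask whether the theorem of [18] extends in the same way, at least for edit distance. One may also ask for its best constant, and whether an algorithm that does not rely on $LB$ could do better. We answer the first question for edit distance, and all three for the class of label spaces considered in [18].

**Our results.** Throughout, a label space is the shortest-path metric of a connected unweighted graph.

We show that *the loss is linear in the treewidth*. In Section 4 we label the boundary of the $w\times w$ grid with binary strings of length polynomial in $w$ so that, under edit distance, $LB\le2$ while every extension costs at least $(w-1)/2$. The example comes from a general reduction, which shows that edit distance simulates a cycle metric within a factor of 2 on any input graph.

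No label space is worse by more than a constant factor. In Section 3 we construct an extension of cost at most $144(w+1)\cdot LB$ on every graph of treewidth $w$, for every label space. The main step maps the graph into a one-dimensional space by maintaining a short word for each node of the current bag of a tree decomposition.

In Section 5 we show that *the best constant on trees is exactly 8*, for every positive value of $LB$. The upper bound is a small change to the algorithm of [18], and the new part is the lower bound. In Section 6 we turn the gaps into hardness results. For succinct label spaces with polynomial-time shortest paths, it is *NP*-hard to beat the ratio 8 on trees, or the ratio $(w-1)/2$ on the $w\times w$ grid for $w\ge4$.

The lower bounds of Sections 5 and 6 use label spaces built for the purpose. We do not claim them for Hamming or edit distance. Our result for edit distance is an unconditional gap against $LB$, and is not a hardness result.

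Section 7 gives a consequence for weak-diameter colorings of graphs of bounded treewidth.

**Related work.** Ravi and Kececioglu [19] obtained an $O(\log n)$-approximation for bottleneck tree alignment. To our knowledge, the factor 16 of [18] is the best stated guarantee for general label spaces on trees. Barman and Chawla [1] improved the bounds of [18] for multiway cut packing, which is a different problem.

The closest precedent for our grid example is the work of Haney et al. [11] on retracting a graph to a cycle. They use the grid and Sperner's lemma to show that the distance bound can be off by $\Omega(\sqrt n)$. Lemma 4.1 is a version of that classical obstruction, and our contribution is to transfer it to edit distance. Shifts of strings were used earlier to prove that edit distance embeds poorly into $L_1$ [12].

The constant 8 is also the optimal distortion for Steiner point removal in trees, by results of Gupta [10] and Chan et al. [5]. There the output must be a tree on the terminals, whereas a labeling may use any paths in the label space. Our proof ends with the recurrence behind the lower bound of 4 for deterministic online bidding; see [6].

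Graphs of bounded treewidth have asymptotic dimension at most 1 [4], and even Assouad–Nagata dimension at most 1 [16, 7]. Lang and Schlichenmaier [13] showed that this dimension governs Lipschitz extension; see [2] for quantitative results with linear targets. In the continuous setting, these results already give extensions into complete geodesic spaces with *some* loss depending on $w$. What is new in Section 3 is the linear dependence, which shows that the edit-distance example is tight. We know of no earlier linear bound, and our proof does not use these results.

## 2 Problem definition and preliminaries

**The Label Extension Problem.** We are given a connected unweighted graph $G=(V,E)$ with $n$ nodes and metric $d_G$, a nonempty set $X\subseteq V$, a label space $(L,d)$, and a map $\varphi:X\to L$. A solution is a map $\varphi':V\to L$ that agrees with $\varphi$ on $X$. Its cost is $\max_{uv\in E}d(\varphi'(u),\varphi'(v))$, and $OPT$ denotes the minimum cost. Define
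$$\lambda=\max_{x\ne y\in X}\frac{d(\varphi(x),\varphi(y))}{d_G(x,y)},\qquad LB=\lceil\lambda\rceil .$$
Then $LB\le OPT$. A constant $\varphi$ extends at no cost, so we assume $LB\ge1$.

**Label spaces.** The graph defining $(L,d)$ may be exponentially large or infinite. We call a family of label spaces *efficient* if a shortest path between two given labels can be computed in time polynomial in the descriptions of the labels and of the space. This is the model of [18]. One example is edit distance on $\{0,1\}^*$, with unit-cost insertions, deletions and substitutions.

**Treewidth.** A tree decomposition of a graph is a tree whose vertices, called bags, are sets of nodes. Both ends of each edge must lie in a common bag, and the bags containing any given node must form a nonempty subtree. Its width is the largest bag size minus one. The treewidth of the graph is the least width of a tree decomposition.

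We use four standard facts.

- The grid with $w\times w$ nodes, $w\ge2$, has treewidth $w$.
- For fixed $w$, a decomposition of width $w$ can be found in polynomial time when one exists [3].
- Planar graphs with $n$ nodes have treewidth $O(\sqrt n)$ [15].
- A minor-closed class of unbounded treewidth contains every grid [20].

## 3 An $O(w)$-approximation algorithm

We can interpolate between two labels, but in general not among three. We therefore first assign to each node a mixture of at most two nearby nodes.

For a finite set $U$, let $K(U)$ be the space obtained by joining every two points of $U$ by a segment of length 1. Let $d_K$ be its path metric. The *anchors* of an interior point of a segment are the two ends of that segment. A point of $U$ is its own only anchor. Set $R=6w+5$.

LEMMA 3.1. *Let $H$ be a connected graph on $U$ with positive edge lengths and shortest-path metric $\rho$, given with a tree decomposition of width at most $w$. There is a map $\psi:U\to K(U)$ such that*

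*(a) $d_K(\psi(u),\psi(v))\le\rho(u,v)$ for all $u,v\in U$;*

*(b) $\rho(u,o)\le R$ for every $u\in U$ and every anchor $o$ of $\psi(u)$.*

*If the lengths are rational, $\psi$ can be computed in polynomial time.*

**States.** A *state* on a set $B\subseteq U$ gives each $u\in B$ a real *depth* $a(u)\ge0$ and a word $W_u$ of length $\lceil a(u)\rceil$ over the alphabet $U$. Write
$$q(u,v)=\tfrac12\big(a(u)+a(v)-\rho(u,v)\big).$$
The state is *valid* if the following hold for all $u,v\in B$.

- **(I1)** $q(u,v)\le\min(a(u),a(v))$, and $W_u[j]=W_v[j]$ for $1\le j\le\lceil q(u,v)\rceil$.
- **(I2)** $\rho(u,W_u[j])+a(u)-j\le R-1$ for $1\le j\le\lceil a(u)\rceil$.

The inequality in (I1) is equivalent to $|a(u)-a(v)|\le\rho(u,v)$. Informally, (I1) places $B$ in the prefix tree of all words without expanding any distance.

Suppose $a(u)\ge1$. Let $\gamma_u:[1,\lceil a(u)\rceil]\to K(U)$ be the curve that is at $W_u[j]$ at each integer time $j$ and moves linearly in between. It is stationary between equal letters, and its speed is at most 1. The *position* of $u$ is $\gamma_u(a(u))$.

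In a valid state,
$$d_K\big(\gamma_u(a(u)),\gamma_v(a(v))\big)\le\rho(u,v)\qquad\text{whenever }a(u),a(v)\ge1. \tag{1}$$
To see this, put $q=q(u,v)$, so that $\rho(u,v)=a(u)+a(v)-2q$. If $q>0$, the two curves agree at time $\max(q,1)$ by (I1). The distance is then at most $a(u)+a(v)-2\max(q,1)\le\rho(u,v)$. If $q\le0$, pass through the two first letters. This route has length at most $(a(u)-1)+1+(a(v)-1)\le\rho(u,v)$.

For an integer $i\ge-1$, consider the graph on $\{u\in B:a(u)>i\}$ in which $u$ and $v$ are adjacent if $q(u,v)>i$. Its components are the *$i$-clusters*. Every $(i+1)$-cluster lies inside an $i$-cluster. A state is *reduced* if, for every $i\ge0$, each $i$-cluster has a member of depth at most $i+2$.

The next lemma is the source of the linear bound. Its accounting resembles that of moats in primal-dual algorithms [9].

LEMMA 3.2. *In a reduced state, any members $u,v$ of a $(-1)$-cluster $C$, possibly equal, satisfy*
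$$\rho(u,v)+a(u)+a(v)+2\le6|C|.$$

*Proof.* Put $r_i(u)=a(u)-i$. For $P\subseteq B$, let
$$\Delta_i(P)=\max_{u,v\in P}\big(\rho(u,v)+r_i(u)+r_i(v)\big).$$
Let $\nu_i(P)$ count the pairs $(j,Q)$ in which $j>i$ and $Q\subseteq P$ is a $j$-cluster. We prove by downward induction on $i$ that every $i$-cluster $C$ satisfies
$$\Delta_i(C)\le2|C|+2\nu_i(C). \tag{2}$$
For large $i$ there are no clusters, so there is nothing to prove.

Partition $C$ into its $(i+1)$-clusters and the singletons $\{u\}$ with $i<a(u)\le i+1$. A part $P$ of the first kind has
$$\Delta_i(P)=\Delta_{i+1}(P)+2\le2|P|+2(\nu_{i+1}(P)+1).$$
A part of the second kind has $\Delta_i(P)\le2$. Hence the sum of $\Delta_i(P)$ over all parts is at most $2|C|+2\nu_i(C)$.

Let $u,v\in C$. Since $C$ is connected, there are distinct parts $P_1,\dots,P_t$ and nodes $x_s,y_s\in P_s$ with $x_1=u$, $y_t=v$, and $q(y_s,x_{s+1})>i$ for $s<t$. The last condition says that $\rho(y_s,x_{s+1})<r_i(y_s)+r_i(x_{s+1})$. By the triangle inequality,
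$$\rho(u,v)+r_i(u)+r_i(v)\le\sum_{s=1}^t\big(\rho(x_s,y_s)+r_i(x_s)+r_i(y_s)\big)\le\sum_{s=1}^t\Delta_i(P_s).$$
This proves (2).

Now charge each pair $(j,Q)$ with $j\ge0$ to a member $u\in Q$ with $j<a(u)\le j+2$. Such a member exists because the state is reduced. A node is charged for at most two values of $j$, and at most once for each. Thus $\nu_{-1}(C)\le2|C|$, and the lemma follows from (2) with $i=-1$. ∎

**The Algorithm.** Root the tree decomposition and process its bags from the top down. At the root, begin with the empty state. At any other bag, begin with a copy of the parent's final state, restricted to the nodes that the two bags share. Add the remaining nodes of the bag one at a time. A node $v$ is added as follows.

1. **Inherit.** Choose a current node $u^*$ that maximizes $a(u^*)-\rho(u^*,v)$. If this value is positive, let it be $a(v)$, and let $W_v$ consist of the first $\lceil a(v)\rceil$ letters of $W_{u^*}$. Otherwise, or if the state is empty, give $v$ depth 0 and the empty word.

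2. **Shorten.** While there are an $i\ge0$ and an $i$-cluster $C$ whose members all have depth greater than $i+2$, do the following. For every $u\in C$, delete letter number $i+1$ from $W_u$ and decrease $a(u)$ by 1.

3. **Refresh.** Let $C$ be the $(-1)$-cluster containing $v$. For every $u\in C$, put the letter $v$ at the front of $W_u$ and increase $a(u)$ by 1. Define $\psi(v)$ to be the resulting position of $v$.

Each node is added exactly once, at the highest bag containing it.

*Proof of Lemma 3.1.* We show that all states are valid, and that a position never changes once it has been recorded.

**Validity.** Restricting a state preserves validity.

Consider step 1. If $v$ receives depth 0, then $a(u)\le\rho(u,v)$ for every current $u$. So $q(u,v)\le0$, and both conditions hold. Otherwise, for every current $u$,
$$a(u)-\rho(u,v)\le a(v)=a(u^*)-\rho(u^*,v)\le a(u)+\rho(u,v).$$
The first inequality is the choice of $u^*$, and the second uses $a(u^*)\le a(u)+\rho(u,u^*)$. Thus $q(u,v)\le\min(a(u),a(v))$. The triangle inequality also gives $q(u,v)\le q(u,u^*)$. Hence $W_u$, $W_{u^*}$ and $W_v$ agree in positions $1,\dots,\lceil q(u,v)\rceil$, which proves (I1). Condition (I2) passes from $u^*$ to $v$, because $\rho(v,o)+a(v)\le\rho(u^*,o)+a(u^*)$ for every $o$.

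Consider one deletion in step 2. For two members of $C$, both depths and $q$ decrease by 1, and their common prefix loses at most one letter. So (I1) persists for this pair. If $u\in C$ and $u'\notin C$, then $q(u,u')\le i$ before the deletion, because either $a(u')\le i$ or $u'$ lies in another $i$-cluster. The deletion decreases $q(u,u')$, leaves $a(u)>i$, and preserves the first $i$ letters of $W_u$. So (I1) persists here too. No surviving letter has its value of $a(u)-j$ increased, so (I2) persists.

Consider step 3. For two members of $C$, both depths, $q$, and the length of the common prefix all increase by 1. If $u\in C$ and $u'\notin C$, then $q(u,u')\le-1$ before the step, so $q(u,u')<0$ after it. This proves (I1). Condition (I2) is unchanged for the old letters. For the new letter it requires $\rho(u,v)+a(u)\le6w+4$, where $a(u)$ is the depth before the step. This follows from Lemma 3.2, since the state is reduced after step 2 and $|C|\le w+1$.

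**Positions.** A node has depth at least 1 once it has been added, and later steps preserve this. If its depth $a$ is an integer, its position is its last letter. Otherwise its position is determined by its last two letters and the fractional part of $a$. Step 3 preserves these data. So does step 2, which deletes letter $i+1$ only from words of length at least $i+3$. Hence the position of $u$ is $\psi(u)$ in the final state of every bag containing $u$.

The ends of an edge share a bag, so (1) gives (a) for adjacent nodes. Summing along a shortest path gives (a) for all pairs. Every anchor of $\psi(u)$ is a letter $W_u[j]$ with $j<a(u)+1$, so (I2) gives (b).

**Running time.** An addition raises the maximum depth by at most 1, so words have length at most $|U|$. Every iteration of step 2 removes at least one letter. All depths are integer multiples of $1/M$, where $M$ is a common denominator of the edge lengths. The algorithm therefore runs in polynomial time. ∎

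THEOREM 3.1. *If $G-X$ has treewidth at most $w$, then for every label space there is a solution of cost at most $144(w+1)\cdot LB$. For efficient label spaces it can be computed in polynomial time from a tree decomposition of $G-X$ of width at most $w$.*

*Proof.* For each node $u$, fix a nearest node $x(u)\in X$, and put $h(u)=d_G(u,x(u))$. We label each component $U$ of $G-X$ separately. Give each edge $uv$ of $G[U]$ the length
$$\frac{2R}{\min(h(u),h(v))},$$
and obtain $\psi$ from Lemma 3.1.

Regard the edges of the label graph as unit intervals. For each unordered pair $\{o,o'\}\subseteq U$, fix a shortest path between $\varphi(x(o))$ and $\varphi(x(o'))$. Map $K(U)$ into the label graph by sending each $o\in U$ to $\varphi(x(o))$, and each segment at constant speed onto its path. Let $\varphi'(u)$ be a label nearest to the image of $\psi(u)$. This rounding moves the image by at most $1/2$.

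**Anchors.** Let $o$ be an anchor of $\psi(u)$, and suppose that a $\rho$-shortest path from $u$ to $o$ has $t$ edges. Each has length at least $2R/(h(u)+t)$, and their total length is at most $R$. Hence $t\le h(u)$, and so $h(o)\le2h(u)$. Therefore
$$d_G(u,x(o))\le3h(u). \tag{3}$$
It follows that a segment containing $\psi(u)$ in its interior is mapped onto a path of length at most $6\lambda h(u)$. In particular,
$$d\big(\varphi'(u),\varphi(x(o))\big)\le3\lambda h(u)\quad\text{for some anchor }o\text{ of }\psi(u). \tag{4}$$

**Solution cost.** An edge inside $X$ costs at most $\lambda$. If an edge joins $u\in U$ to $X$, then $h(u)=1$, and the edge costs at most $3\lambda+4\lambda=7\lambda$ by (3) and (4).

Let $uv$ be an edge inside $U$, and put $\eta=\min(h(u),h(v))$. Both $h(u)$ and $h(v)$ are at most $\eta+1$. If $\eta\le2R$, then (3) and (4) bound the cost by
$$3\lambda h(u)+\lambda\big(3h(u)+1+3h(v)\big)+3\lambda h(v)\le(12\eta+7)\lambda\le(24R+7)\lambda.$$

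If $\eta>2R$, a shortest path in $K(U)$ from $\psi(u)$ to $\psi(v)$ has length at most $2R/\eta<1$. It therefore meets at most one point of $U$. So every segment along which it travels contains $\psi(u)$ or $\psi(v)$ in its interior. Including the rounding, the cost is at most
$$6\lambda(\eta+1)\cdot\frac{2R}{\eta}+1\le24R\lambda+1.$$

In every case the cost is at most $(24R+7)\cdot LB=(144w+127)\cdot LB$. ∎

## 4 An $\Omega(w)$ gap for edit distance

We begin with labels on a cycle. Let $\mathbb Z_p$ carry the metric of the cycle of length $p$. For $m\ge2$, let $G_m$ be the grid on $\{0,\dots,m\}^2$, and let $X$ be its boundary. Number the boundary nodes $0,\dots,4m-1$ in cyclic order, and give node $t$ the label $\lfloor t/2\rfloor\in\mathbb Z_{2m}$.

LEMMA 4.1. *This instance has $LB=1$ and $OPT\ge m/2$.*

*Proof.* Let $x,y\in X$ be at distance $\delta$ along the boundary. If they lie on the same side or on adjacent sides, then $\delta=d_{G_m}(x,y)$. Otherwise $\delta\le2m\le2d_{G_m}(x,y)$. Their labels are at distance at most $\lceil\delta/2\rceil\le d_{G_m}(x,y)$. Thus $LB=1$.

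Suppose a solution $\theta$ has cost less than $m/2$. For each oriented edge $uv$, let $s(u,v)$ be the unique integer congruent to $\theta(v)-\theta(u)$ modulo $2m$ with $|s(u,v)|<m/2$. Then $s(v,u)=-s(u,v)$. The sum of $s$ around a unit square is a multiple of $2m$ of absolute value less than $2m$, so it is zero. Adding over all squares shows that the sum around the boundary is zero. But the prescribed labels make this sum $2m$. ∎

Embedding the cycle into edit distance would not be enough to transfer this example, since a solution may use strings outside the image. We need to decode *every* solution. We do so by using periodic strings so long that some window escapes all the relevant edits.

LEMMA 4.2. *Let $\mathcal I$ be an instance on an $n$-node graph with label space $\mathbb Z_p$, $p\ge3$. There is an edit-distance instance $\mathcal I'$, with the same graph and prelabeled nodes and with binary strings of length $O(n^2p^2)$, such that*
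$$LB(\mathcal I')\le2\,LB(\mathcal I)\qquad\text{and}\qquad OPT(\mathcal I)\le OPT(\mathcal I')\le2\,OPT(\mathcal I).$$

*Proof.* Put $N=2n^2p$ and $M=3pN+np$. For $t\in\mathbb Z_p$, let $y_t$ be the binary string with positions $0,\dots,M-1$ that has a 1 exactly at the positions congruent to $t$ modulo $p$. Obtain $\mathcal I'$ by replacing each prescribed label $t$ with $y_t$.

Deleting the last symbol of $y_t$ and inserting a suitable first symbol gives $y_{t+1}$. So the map $t\mapsto y_t$ expands distances by a factor of at most 2. This proves the two upper bounds.

Let $\varphi'$ be an optimal solution of $\mathcal I'$, with cost $c$. Then $c\le2\,OPT(\mathcal I)\le p$. Fix one prescribed string $y$. Every label $\varphi'(u)$ is within edit distance $np$ of $y$, and so has length at least $3pN$. Thus every label contains the $N$ disjoint windows of positions
$$I_j=\{3pj,\dots,3p(j+1)-1\},\qquad 0\le j<N.$$

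We use a standard observation from approximate string matching. Suppose a string $z$ contains these windows and is at edit distance at most $k$ from $z'$. Then all but at most $k$ of the windows $I$ satisfy
$$z[I]=z'[I+s]\quad\text{for some integer }s\text{ with }|s|\le k. \tag{5}$$
Indeed, fix an optimal alignment. Discard each window that contains a deleted or substituted symbol, or has an insertion between two of its symbols. Each operation discards at most one window. Every other window is copied intact and is displaced by at most $k$.

Apply this to $(\varphi'(u),y)$ with $k=np$ for every node $u$. Apply it also to $(\varphi'(u),\varphi'(v))$ with $k=c$ for one orientation of every edge $uv$. At most $n^2p+\binom n2p<N$ windows are discarded in total. Fix a window $I$ that is never discarded.

For each node $u$, the string $\varphi'(u)[I]$ is a substring of $y$. Hence there is a unique $\theta(u)\in\mathbb Z_p$ such that, within $I$, the 1s of $\varphi'(u)$ are exactly at the positions congruent to $\theta(u)$. If $u$ is prelabeled with $y_t$, then $\theta(u)=t$. So $\theta$ is a solution of $\mathcal I$.

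Consider an oriented edge $uv$ and its displacement $s$ from (5). The middle third of $I$ contains a position $i\equiv\theta(u)$, at which $\varphi'(u)$ has a 1. Then $\varphi'(v)$ has a 1 at position $i+s$. This position lies in $I$ because $|s|\le c\le p$. Hence $\theta(v)\equiv\theta(u)+s$, and $\theta$ has cost at most $c$. ∎

THEOREM 4.1. *For every $w\ge3$, there is an edit-distance instance on the $w\times w$ grid, with binary strings of length $O(w^6)$, such that $LB\le2$ and $OPT\ge(w-1)/2$.*

*Proof.* Apply Lemma 4.2 to the instance of Lemma 4.1 with $m=w-1$. ∎

COROLLARY 4.1. *The following hold for edit distance on binary strings, and also when the label space is arbitrary.*

*(a) The supremum of $OPT/LB$ over graphs of treewidth at most $w$ is $\Theta(w)$.*

*(b) The supremum over planar graphs with at most $n$ nodes is $\Theta(\sqrt n)$.*

*(c) The supremum over a minor-closed class is finite if and only if the class has bounded treewidth.*

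*Proof.* Combine Theorems 3.1 and 4.1 with the facts on treewidth in Section 2. ∎

## 5 The label extension problem on trees

We now find the exact constant when $G$ is a tree $T$. As in [18], we may assume that $X$ is the set of leaves. To arrange this, repeatedly remove unlabeled leaves, which can later copy their neighbor's label, and then split the tree at prelabeled internal nodes. Neither operation increases $\lambda$. A single edge needs no work, so we root $T$ at an unlabeled node.

**The Algorithm.** We use the decomposition of [17, 18] into blocks. The saving comes from letting the label start to change on the edge that enters a block.

For a node $u$, let $x(u)$ be a nearest descendant leaf. Put $h(u)=d_T(u,x(u))$ and $b(u)=\lfloor h(u)/2\rfloor+1$. The root starts a block. A block started by $u$ consists of the descendants of $u$ at distance less than $b(u)$, and the descendants at distance exactly $b(u)$ start new blocks. Every leaf forms its own block.

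Give the root $r$ and its whole block the label $\varphi(x(r))$. Suppose $u$ starts another block, and its parent lies in the block started by $u'$. Take a shortest path $\ell_0,\dots,\ell_D$ from $\varphi(x(u'))$ to $\varphi(x(u))$. Give the nodes of the block at distance $j$ from $u$ the label $\ell_{\lceil(j+1)D/b(u)\rceil}$.

THEOREM 5.1. *This algorithm returns a solution of cost at most $\lceil8\lambda\rceil\le8\cdot LB$.*

*Proof.* The last level of the block of $u$ receives the label $\varphi(x(u))$. In particular, leaves keep their labels. For $u,u'$ as above, the parent of $u$ therefore has label $\ell_0$. So the edge entering the block, and every edge inside it, costs at most $\lceil D/b(u)\rceil$.

From $h(u')\le b(u')+h(u)$ we get $\lceil h(u')/2\rceil\le h(u)+1$. Thus $h(u')\le2h(u)+2$ and $b(u')\le h(u)+2$. Consequently
$$d_T(x(u'),x(u))\le h(u')+b(u')+h(u)\le4h(u)+4\le8b(u),$$
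and $D\le8\lambda b(u)$. ∎

**A matching example.** Fix an integer $B\ge1$. Let $T$ be the complete ternary tree of height $m$, with leaf set $X$. The label graph contains $X$. Every two leaves $x\ne y$ are joined in it by a path with $B\,d_T(x,y)$ edges, which we call an *arc*. Different arcs have disjoint interiors. Label each leaf with itself. By the triangle inequality, $d(x,y)=B\,d_T(x,y)$ for all leaves $x,y$, so $LB=B$.

THEOREM 5.2. *For every $B\ge1$ and all sufficiently large $m$, this instance has $OPT=8B$.*

*Proof.* By Theorem 5.1, it suffices to rule out a solution $\varphi'$ of cost $c\le8B-1$. Suppose that one exists.

**Choosing a branch.** The *ends* of a label in the interior of an arc are the two endpoints of that arc. A label in $X$ is its own only end. Let $v_m$ be the root. For $i=m,\dots,1$, choose a child $v_{i-1}$ of $v_i$ whose subtree contains no end of $\varphi'(v_i)$. This is possible because there are three children and at most two ends.

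The *rank* of a leaf is the least $i$ such that it lies in the subtree of $v_i$. Two facts follow from the construction.

(i) Every end of $\varphi'(v_i)$ has rank at least $i$.

(ii) An arc joining a leaf of rank $k$ to a leaf of smaller rank has length $2Bk$.

**A walk in the label graph.** Join $\varphi'(v_0),\varphi'(v_1),\dots,\varphi'(v_m)$ in order by shortest paths. The resulting walk is at $\varphi'(v_i)$ at a time $t_i$, where $t_0=0$ and $0\le t_{i+1}-t_i\le c$. It starts at the leaf $v_0$, which has rank 0. It must visit an end of its final label, so by (i) it visits a leaf of rank $m$.

Set $k_0=\tau_0=0$. Let $\tau_j$ be the first time at which the walk visits a leaf of rank greater than $k_{j-1}$, and let $k_j$ be that rank. This gives $0=k_0<k_1<\dots<k_J=m$, and in particular $k_j\ge j$. Put $s_j=k_1+\dots+k_j$.

Let $\sigma_j$ be the last time before $\tau_j$ at which the walk is at a leaf. Then $\sigma_j\ge\tau_{j-1}$, and this leaf has rank at most $k_{j-1}$. Strictly between $\sigma_j$ and $\tau_j$, the walk stays in the interior of the arc joining the two leaves. By (ii), $\tau_j-\sigma_j\ge2Bk_j$. Summing gives
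$$\tau_j\ge2Bs_j. \tag{6}$$

Suppose $k_j\ge4$, and let $i$ be the last index with $t_i<\tau_j$. Then $i<m$, and
$$t_i\ge t_{i+1}-c\ge\tau_j-c>\tau_j-8B\ge\sigma_j.$$
So $\varphi'(v_i)$ lies in the interior of that arc, and (i) gives $i\le k_{j-1}$. Hence $\tau_j\le t_{i+1}\le c(k_{j-1}+1)$. Together with (6), this yields
$$s_j\le\Big(4-\frac1{2B}\Big)(k_{j-1}+1)\qquad\text{whenever }k_j\ge4. \tag{7}$$

**The recurrence.** For every $j\ge1$ we have $k_j\le4(k_{j-1}+1)$, by (7) if $k_j\ge4$ and trivially otherwise. So $m+2\le2\cdot4^J$, and $J$ tends to infinity with $m$.

Let $\beta=4-1/(4B)$. For $16B<j\le J$ we have $k_{j-1}\ge16B$, so (7) gives
$$s_j\le\beta k_{j-1}=\beta(s_{j-1}-s_{j-2}).$$
Write $r_j=s_j/s_{j-1}$, which exceeds 1. Since $1-1/r\le r/4$ for every $r>0$,
$$r_j\le\beta\Big(1-\frac1{r_{j-1}}\Big)\le\frac\beta4\,r_{j-1}.$$
The first inequality also gives $r_{16B+1}<4$. Therefore $r_J\le4(\beta/4)^{J-16B-1}$. For large $m$ this is less than 1, a contradiction. ∎

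## 6 Hardness for succinct label spaces

A gap against $LB$ leaves open whether an algorithm could do better by using a stronger lower bound. For efficient label spaces in general, it cannot unless $P=NP$. We show this by adding a perfect solution to the label space that is usable only if a given formula is satisfiable.

THEOREM 6.1. *For efficient label spaces, it is NP-hard to distinguish*

*(a) $OPT=1$ from $OPT\ge8$, on one fixed tree;*

*(b) $OPT=1$ from $OPT\ge(w-1)/2$, on the $w\times w$ grid, for each fixed $w\ge4$.*

*Proof.* Start with the instance of Theorem 5.2 for $B=1$, or that of Lemma 4.1 for $m=w-1$. In either case the label graph $L$ is finite, $\lambda\le1$, and $G-X$ is connected. Let $c$ be the optimum of this instance. Fix an edge $u_0x_0$ with $u_0\notin X$ and $x_0\in X$.

Given a Boolean formula $\Phi$, enlarge $L$ to a graph $L_\Phi$ as follows. For every truth assignment $\alpha$, add a copy of $G-X$ with nodes $(\alpha,u)$. If $\alpha$ satisfies $\Phi$, join $(\alpha,u)$ to $\varphi(x)$ for every edge $ux$ with $u\notin X$ and $x\in X$. Otherwise, join only $(\alpha,u_0)$ to $\varphi(x_0)$. The graph $L_\Phi$ is connected and is described by $\Phi$. Keep $G$, $X$ and $\varphi$ unchanged.

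**Efficiency.** A path that enters a copy from $\varphi(x)$ and leaves it to $\varphi(y)$ uses at least $d_G(x,y)\ge d(\varphi(x),\varphi(y))$ edges. That passage can be replaced by one inside $L$. Hence any two labels are joined by a shortest path within $L$ and the at most two copies containing them. We find it by evaluating $\Phi$ on at most two assignments and running breadth-first search.

**The gap.** If $\alpha$ satisfies $\Phi$, then labeling each $u\notin X$ with $(\alpha,u)$ has cost 1. If $\Phi$ is unsatisfiable, the map that fixes $L$ and sends every copy to $\varphi(x_0)$ increases no distance. It turns any solution into a solution of the original instance, so $OPT\ge c$. ∎

COROLLARY 6.1. *Unless $P=NP$, the best polynomial-time approximation ratio for label extension with efficient label spaces is exactly 8 on trees. On graphs of any fixed treewidth $w\ge4$, it lies between $(w-1)/2$ and $144(w+1)$.*

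*Proof.* Combine Theorems 3.1, 5.1 and 6.1. ∎

## 7 Extensions to weak-diameter colorings

Lemma 3.1 also gives a short proof that graphs of bounded treewidth have Assouad–Nagata dimension at most 1 [16, 7], with the optimal order of dependence on the treewidth. An *$r$-chain* is a sequence of nodes in which consecutive nodes are at distance at most $r$.

THEOREM 7.1. *Let $H$ be a finite connected graph of treewidth at most $w$ with positive edge lengths, and let $r>0$. The nodes of $H$ can be colored with two colors so that every monochromatic $r$-chain has diameter at most $(36w+30)r$ in the metric of $H$. This bound is optimal up to a constant factor.*

*Proof.* Divide the lengths by $3r$ and apply Lemma 3.1. Color $u$ red if $\psi(u)$ is within distance $1/4$ of a point of $U$, and blue otherwise. Each step of an $r$-chain moves $\psi$ by at most $1/3$.

The balls of radius $1/4$ around distinct points of $U$ are at least $1/2$ apart, and so are the middle halves of distinct segments. Hence the images of a monochromatic chain stay in one such ball or in one segment, and they share an anchor. By Lemma 3.1(b), the chain has diameter at most $2R\cdot3r=(36w+30)r$.

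For optimality, take the $w\times w$ grid with unit lengths and $r=2$. The Hex theorem [8] states that if parallel diagonals are added to the cells, then every two-coloring has a monochromatic path joining two opposite sides. That path is a 2-chain of diameter at least $w-1$. ∎

Two questions about edit distance remain open. We do not know whether it attains the constant 8 on trees. We also do not know whether it admits an $o(w)$-approximation on graphs of treewidth $w$. By Theorem 4.1, such an algorithm would have to be analyzed against a stronger bound than $LB$.
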